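# Misspecification in Inverse Reinforcement Learning for All Continuous Behavioural Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) recovers a reward function from a policy by inverting a behavioural model. Skalse and Abate showed that the Boltzmann-rational and maximal causal entropy models recover the ordering of policies only if nothing but their temperature is misspecified. They also showed that models with certain invariances cannot tolerate a misspecified discount or transition function. In this paper, we show that these conclusions are forced by continuity. Our main theorem states that *every* continuous model which identifies the ordering of policies is a Boltzmann-rational model with a reward-dependent temperature, followed by a relabelling of policies. We use this to characterise the misspecification that each such model tolerates. We also extend the impossibility theorem for misspecified environments to continuous models with no assumed invariance, and find the optimal lower bound on the resulting error. In the STARC metric this bound is $1/\sqrt2$, and it rises to the maximal value $1$ under a mild further condition. The earlier bound, for invariant models, was $1/2$.

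## 1 Introduction

Inverse Reinforcement Learning (IRL) seeks to recover the goals of an agent from its behaviour (Ng and Russell 2000). This requires a *behavioural model*, which says what policy the agent would follow for each reward function. Any model of a human demonstrator will be wrong in some respects, so we need to know which errors in the model are harmless.

Skalse and Abate (2023) gave two answers. First, the Boltzmann-rational model and the maximal causal entropy (MCE) model recover the ordering of policies under a misspecified temperature, and under no other misspecification (their Theorems 3.2 and 3.4). Second, a model that is invariant to potential shaping cannot tolerate a misspecified discount, and a model that is invariant to $S'$-redistribution cannot tolerate a misspecified transition function (their Theorem 3.7).

Both answers leave room for a better model. The first concerns two specific formulas, and the second assumes invariances that people need not have. A demonstrator who reacts to risk, or to the timing of rewards, might reveal more about their reward function than an idealised agent does.

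In this paper, we rule this out for continuous models. We classify the continuous models that identify the ordering of policies (Theorem 3.1), and determine the misspecification that each of them tolerates (Theorem 3.2). We then show that the impossibility theorem survives without the invariance assumption (Theorem 3.3), and give its sharp quantitative form (Theorem 3.4). We assume no smoothness, no monotonicity, and no particular way of computing the policy.

The reason for these results is that the space of policies has exactly as many dimensions as are needed to describe preferences in one environment. We show, using topological degree, that a continuous model which records those preferences has no room to record anything else, except through its temperature.

### 1.1 Related Work

The closest work is Skalse and Abate (2023), whose framework we use, and which proposes the study of larger classes of models. Skalse and Abate (2024a) replace equivalence relations by the STARC metric of Skalse et al. (2024). They prove that an invariant model with a misspecified discount or transition function is not $\epsilon$-robust for any $\epsilon<1/2$. Skalse and Abate (2024b) extend both papers, and also consider wider classes of models, but their theorems on misspecified parameters retain the invariance assumption. Hong, Bhatia, and Dragan (2023) give positive results under a log-concavity condition.

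The ambiguity of particular models is characterised by Cao, Cohen, and Szpruch (2021) and Skalse et al. (2022), and for non-exponential discounting by Skalse and Abate (2025). These works start from a model and derive its invariances. We start from the requirement that IRL should succeed, and derive the form of the model.

Our topological tools are classical. The Borsuk–Ulam theorem is a standard way to show that continuous measurements lose information (DeVore, Howard, and Micchelli 1989; Landweber, Lazar, and Patel 2016), and Theorem 4.1 is an instance of that argument. The homotopy in Lemma A.1 is adapted from the textbook proof of invariance of domain (Deimling 1985). We measure arcs with a size function, an idea due to Whitney (1933).

### 1.2 Preliminaries

Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, with $|\mathcal A|\ge2$. An *environment* $M=(\tau,\mu_0,\gamma)$ consists of a transition function, an initial distribution, and a discount $\gamma\in(0,1)$, such that every state is reachable. We call $\tau$ *trivial* if $\tau(s,a)$ never depends on $a$.

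Let $\mathcal R=\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ be the space of reward functions, with its Euclidean norm. Let $\Pi$ be the set of stationary policies, and $\Pi^+$ the set of those that give every action positive probability. We regard $\Pi$ as a compact convex subset of $\mathbb R^N$ with interior $\Pi^+$, where

$$N=|\mathcal S|(|\mathcal A|-1).$$

We write $\mathcal J(\pi)$ for the expected discounted return, and $V^\star,Q^\star,A^\star$ for the optimal value, $Q$- and advantage functions. Two rewards are $\mathrm{OPT}^M$-*equivalent* if they have the same optimal policies in $M$. They are $\mathrm{ORD}^M$-*equivalent*, written $R_1\equiv R_2$, if they order policies in the same way.

*Potential shaping* adds $\Phi(s)-\gamma\Phi(s')$ to a reward, for some $\Phi:\mathcal S\to\mathbb R$ (Ng, Harada, and Russell 1999). An *$S'$-redistribution* adds a function whose mean under $s'\sim\tau(s,a)$ is zero for all $s,a$. Together these generate the subspace

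$$K_M=\{v\in\mathcal R:\ \exists\Phi\ \forall s,a,\ \ \mathbb E_{S'\sim\tau(s,a)}[v(s,a,S')]=\Phi(s)-\gamma\,\mathbb E_{S'\sim\tau(s,a)}[\Phi(S')]\}.$$

The right-hand side of this equation determines $\Phi$, since $\gamma<1$. Hence $W_M=K_M^\perp$ has dimension $N$. Let $p_M$ be the orthogonal projection onto $W_M$. Put $\theta_M(R)=p_MR/\|p_MR\|$, with $\theta_M=0$ on $K_M$.

Theorem 2.6 of Skalse and Abate (2023) says that $R_1\equiv R_2$ if and only if the two rewards differ by potential shaping, $S'$-redistribution and positive scaling. In our notation,

$$R_1\equiv R_2\iff\theta_M(R_1)=\theta_M(R_2).$$

Thus $K_M$ consists of the *trivial* rewards, under which all policies have the same value. Two rewards are *opposite* if $\theta_M(R_1)=-\theta_M(R_2)\ne0$. The STARC distance of Skalse and Abate (2024a) is

$$d_M(R_1,R_2)=\tfrac12\|\theta_M(R_1)-\theta_M(R_2)\|.$$

It attains its maximum, $1$, exactly on opposite pairs. We omit the index $M$ when it is clear.

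Finally, let $b(R)$ be the *Boltzmann-rational* policy, $b(R)(a\mid s)\propto\exp Q^\star(s,a)$. For a *temperature* $\psi:\mathcal R\to\mathbb R^+$, let $b_\psi(R)=b(\psi(R)R)$.

## 2 Theoretical Framework

This section gives our definitions, and the three lemmas on which our results rest. All proofs are in Appendix A.

### 2.1 Definitions and Framework

Let $P$ be an equivalence relation on $\mathcal R$. The first four definitions below are from Skalse and Abate (2023, 2024a).

1. A *behavioural model* is a function $f:\mathcal R\to\Pi$.
2. $f$ is *$P$-admissible* if $f(R_1)=f(R_2)$ implies $R_1\equiv_PR_2$.
3. $f$ is *$P$-robust to misspecification with $g$* if $f$ is $P$-admissible, $f\neq g$, $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$, and $f(R_1)=g(R_2)$ implies $R_1\equiv_PR_2$.
4. $f$ is *$\epsilon$-robust to misspecification with $g$ in $M$* if $f\ne g$, $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$, and $d_M(R_1,R_2)\le\epsilon$ whenever $f(R_1)=f(R_2)$ or $f(R_1)=g(R_2)$.
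5. Let $\Gamma(R)=\{f(cR):0\le c\le1\}$. We call $f$ *responsive* in $M$ if for each non-trivial $R$ there is a $c>1$ with $f(cR)\notin\Gamma(R)$.
6. We call $f$ *decisive* in $M$ if $\mathrm{Im}(f)\subseteq\Pi^+$ and, for each non-trivial $R$, the set $\{f(cR):c>0\}$ lies in no compact subset of $\Pi^+$.

Here $f$ is the learner's model and $g$ describes the demonstrator. When the true reward is $R^\star$, the learner may return any $R$ with $f(R)=g(R^\star)$. Admissibility says that IRL succeeds when the model is correct. An $\mathrm{ORD}^M$-admissible model is also $\mathrm{OPT}^M$-admissible. An $\mathrm{OPT}^M$-admissible model never gives the same policy to two opposite rewards, or to a trivial and a non-trivial reward.

The last two definitions are only needed for some of our statements. A model is responsive if raising the stakes eventually produces new behaviour. It is decisive if high stakes can make some action arbitrarily unlikely. A continuous decisive model is responsive, because $\Gamma(R)$ is compact.

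The Boltzmann-rational and MCE models are continuous, $\mathrm{ORD}^M$-admissible and decisive. So is $R\mapsto b(R/\sqrt{1+\|R\|})$, which describes an agent that adapts to the overall size of its rewards. This last model is not invariant to potential shaping, nor (if $|\mathcal S|\geq2$) to $S'$-redistribution.

### 2.2 Fundamental Lemmas

**Lemma 2.1.** *Let $f$ be continuous, and suppose that $f(R_1)\ne f(R_2)$ whenever $R_1$ and $R_2$ are opposite in $M$. Then $f(v)=f(0)$ for every $v\in K_M$.*

In other words, invariance at the zero reward does not have to be assumed. Every continuous $\mathrm{OPT}^M$-admissible model has it.

For a non-trivial reward $Z$, let $C(Z)=\{0\}\cup\{R:R\equiv Z\}$ and $Y(Z)=f(C(Z))$.

**Lemma 2.2.** *Let $f$ be continuous and $\mathrm{ORD}^M$-admissible, and let $Z$ be non-trivial. A continuous path in $Y(Z)$ that starts at $f(0)$ either passes through $f(Z)$ or ends in $\Gamma(Z)$.*

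The set $C(Z)$ has many dimensions, but this lemma says that its image behaves like a single curve. No path in the image can go around $f(Z)$.

**Lemma 2.3.** *Let $M=(\tau,\mu_0,\gamma)$.*

1. *If $\tau'\ne\tau$, then some $S'$-redistribution of $0$ with $\tau'$ lies outside $K_M$.*
2. *If $\gamma'\neq\gamma$ and $\tau$ is non-trivial, then some potential shaping of $0$ with $\gamma'$ lies outside $K_M$.*

This is a form of Lemmas 3.5 and 3.6 of Skalse and Abate (2023), which we prove for completeness. We call $M_1$ and $M_2$ *distinguishable* if $K_{M_1}\ne K_{M_2}$. Neither subspace then contains the other, since they have equal dimension. By Lemma 2.3, environments are distinguishable if their transition functions differ, or if they share a non-trivial transition function and their discounts differ.

## 3 Misspecification Robustness of Continuous Models

We first classify the continuous models and the misspecification they tolerate. We then turn to errors in the environment.

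### 3.1 Misspecified Behavioural Models

**Theorem 3.1.** *A continuous behavioural model $f$ is $\mathrm{ORD}^M$-admissible if and only if*

$$f=H\circ b_\psi,$$

*where $b_\psi$ is continuous and $H:\mathrm{Im}(b_\psi)\to\Pi$ is injective. In that case:*

1. *If $R_1\equiv R_2$, then $f(R_1)=f(cR_2)$ or $f(R_2)=f(cR_1)$ for some $c\in(0,1]$.*
2. *If $f$ is responsive, then $b_\psi$ can be chosen surjective onto $\Pi^+$, with $H$ a homeomorphism from $\Pi^+$ onto $\mathrm{Im}(f)$.*

This means that potential shaping and $S'$-redistribution can affect a continuous admissible model only in the way that rescaling the reward does. Note that the continuity of $b_\psi$ is the substance of the representation. With an arbitrary $\psi$, one could encode a whole reward function in the digits of the temperature.

**Theorem 3.2.** *Let $f$ be continuous and $\mathrm{ORD}^M$-admissible, write $f=H\circ b_\psi$ as above, and let $g\neq f$ be any behavioural model.*

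1. *$f$ is $\mathrm{ORD}^M$-robust to misspecification with $g$ if and only if $g=H\circ b_\varphi$ for some temperature $\varphi$ with $\mathrm{Im}(b_\varphi)\subseteq\mathrm{Im}(b_\psi)$.*
2. *If $f$ is decisive, this holds if and only if for every $R$ there is a $c>0$ with $g(R)=f(cR)$.*
3. *If $g$ is continuous and $f$ is $\mathrm{ORD}^M$-robust to misspecification with $g$, then for every $R$ there is a $c\in(0,1]$ with $g(R)=f(cR)$ or $f(R)=g(cR)$.*

So every continuous admissible model tolerates a wrong temperature, and tolerates nothing else. Applying part 2 to the Boltzmann-rational and MCE models, with a fixed temperature or weight, recovers the characterisations in Theorems 3.2 and 3.4 of Skalse and Abate (2023).

### 3.2 Misspecified MDPs

Let $M_i=(\tau_i,\mu_i,\gamma_i)$ for $i=1,2$. The learner's model $f_1$ is designed for $M_1$, and the demonstrator's model $f_2$ for $M_2$. The learnt reward is evaluated in an arbitrary environment $M=(\tau,\mu_0,\gamma)$. Call $f_i$ *regular* if it is continuous and $\mathrm{OPT}^{M_i}$-admissible.

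**Theorem 3.3.** *The model $f_1$ is not $\mathrm{OPT}^M$-robust to misspecification with $f_2$ in either of the following cases:*

1. *$\tau_1\ne\tau_2$, and each $f_i$ is regular or invariant to $S'$-redistribution with $\tau_i$.*
2. *$\gamma_1\ne\gamma_2$, $\tau$ is non-trivial, and each $f_i$ is regular or invariant to potential shaping with $\gamma_i$.*

Deleting the words "regular or" gives Theorem 3.7 of Skalse and Abate (2023). Their theorem exempts models that depend on features of the reward which are irrelevant to the ordering of policies. Among continuous models, we see that this exemption is only available to those that already fail when they are correctly specified.

We next determine how large the error is.

**Theorem 3.4.** *Let $M_1$ and $M_2$ be distinguishable, let $f_1$ and $f_2$ be regular, and let $M$ be any environment.*

1. *$f_1$ is not $\epsilon$-robust to misspecification with $f_2$ in $M$ for any $\epsilon<1/\sqrt2$.*
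2. *Suppose also that $f_1$ is $\mathrm{ORD}^{M_1}$-admissible and responsive in $M_1$, and that $f_2(0)\in\mathrm{Im}(f_1)$. Then there are $R^\star\notin K_M$ and $\lambda>0$ such that*
$$f_1(-\lambda R^\star)=f_2(R^\star).$$
*Hence $f_1$ is not $\epsilon$-robust to misspecification with $f_2$ in $M$ for any $\epsilon<1$.*

*The constant in part 1 is optimal. If $\tau_1=\tau_2$ is non-trivial and $\gamma_1\ne\gamma_2$, then for each $\epsilon>1/\sqrt2$ there are continuous $\mathrm{ORD}^{M_i}$-admissible models $f_i$ such that $f_1$ is $\epsilon$-robust to misspecification with $f_2$ in $M_1$.*

In part 2, a negative multiple of the true reward fits the data perfectly, however close the two environments are. The condition $f_2(0)\in\mathrm{Im}(f_1)$ is already implied by the definition of robustness.

Some admissibility assumption is needed to go beyond the bound $1/2$ of Skalse and Abate (2024a). Indeed, the model that always returns the uniform policy is continuous and has every invariance, and $b$ is $1/2$-robust to misspecification with it.

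## 4 Generalising the Analysis

We now ask whether the obstruction can be avoided by restricting the reward, by observing more than one policy, or by choosing the learnt reward with care.

### 4.1 Restricted Reward Functions

Let $\hat{\mathcal R}\subseteq\mathcal R$ be a linear subspace, such as the span of a set of features. Admissibility and robustness *on* $\hat{\mathcal R}$ are defined by restricting all rewards to $\hat{\mathcal R}$. Given a non-empty set $E$ of environments, let

$$D=\dim\hat{\mathcal R}-\dim\Big(\hat{\mathcal R}\cap\bigcap_{M\in E}K_M\Big).$$

**Theorem 4.1.** *There is a continuous $f:\hat{\mathcal R}\to\mathbb R^m$ that is $\mathrm{OPT}^M$-admissible on $\hat{\mathcal R}$ for all $M\in E$ if and only if $m\ge D$. The same holds for $\mathrm{ORD}^M$.*

Since $\Pi^+$ is homeomorphic to $\mathbb R^N$, this gives an exact threshold. Let $E=\{M_1,M_2\}$. If $D>N$, then no regular $f_1$ is $\mathrm{OPT}^M$-robust on $\hat{\mathcal R}$ to misspecification with a regular $f_2$, for either $M\in E$. This is because robustness would make one of the two models admissible in both environments. If $1\le D\le N$, then the linear map from the proof gives a model $f_1$ that is robust, in both environments, to misspecification with $f_2(R)=f_1(2R)$.

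### 4.2 Transfer and Inductive Bias

The *normalised regret* of $\pi$ under a non-trivial reward is $(\max\mathcal J-\mathcal J(\pi))/(\max\mathcal J-\min\mathcal J)$.

**Corollary 4.2.** *Let $g$ be continuous and $\mathrm{OPT}^{M_2}$-admissible, and let $M$ be distinguishable from $M_2$. Any procedure, possibly randomised, that observes $g(R^\star)$ and returns a policy has expected normalised regret at least $1/2$ in $M$ for some $R^\star$.*

No inductive bias can therefore secure transfer to a new environment. The case $M=M_2$ is different. The advantage function can be read off a Boltzmann-rational policy without knowing the environment (see Lemma A.3, and compare Fu, Luo, and Levine 2018). A learner that always selects this reward obtains the correct ordering in $M_2$. Theorems 3.3 and 3.4, like the results they strengthen, concern the worst reward that fits the data.

## 5 Discussion

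### 5.1 Conclusions and Implications

We have shown that the limited robustness of the Boltzmann-rational and MCE models is shared by all continuous models that identify the ordering of policies. Each such model is a relabelled Boltzmann-rational model, and each tolerates only a wrong temperature. The sensitivity to $\gamma$ and $\tau$ extends further, to all continuous models that identify the optimal policies.

Lemma 2.1 also gives a quick test for more realistic models. Suppose a continuous model changes its behaviour when the zero reward is replaced by a fair gamble, as a loss-averse agent would. Then it must assign the same policy to two rewards with opposite orderings. This can be concluded without solving the model.

### 5.2 Limitations and Further Work

Continuity cannot simply be dropped. An injection $f:\mathcal R\to\Pi$ is admissible in every environment, and is robust to misspecification with $R\mapsto f(2R)$. Our classification also relies on the observation being one stationary policy, since Theorem 4.1 shows that larger observations can carry more information.

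Our results concern the worst case, with unlimited data. It remains open how often the failures occur under a given prior. It would also be interesting to find an approximate version of Theorem 3.1, for models that identify the reward only up to a small STARC distance.

## References

Cao, H.; Cohen, S. N.; and Szpruch, L. 2021. Identifiability in Inverse Reinforcement Learning. arXiv:2106.03498.

Deimling, K. 1985. *Nonlinear Functional Analysis*. Springer.

DeVore, R.; Howard, R.; and Micchelli, C. 1989. Optimal Nonlinear Approximation. *Manuscripta Mathematica* 63.

Fu, J.; Luo, K.; and Levine, S. 2018. Learning Robust Rewards with Adversarial Inverse Reinforcement Learning. *ICLR*.

Hong, J.; Bhatia, K.; and Dragan, A. 2023. On the Sensitivity of Reward Inference to Misspecified Human Models. *ICLR*.

Landweber, P. S.; Lazar, E. A.; and Patel, N. 2016. On Fiber Diameters of Continuous Maps. arXiv:1503.07597.

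Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy Invariance Under Reward Transformations. *ICML*.

Ng, A. Y.; and Russell, S. 2000. Algorithms for Inverse Reinforcement Learning. *ICML*.

Skalse, J.; and Abate, A. 2023. Misspecification in Inverse Reinforcement Learning. *AAAI*. arXiv:2212.03201.

Skalse, J.; and Abate, A. 2024a. Quantifying the Sensitivity of Inverse Reinforcement Learning to Misspecification. *ICLR*. arXiv:2403.06854.

Skalse, J.; and Abate, A. 2024b. Partial Identifiability and Misspecification in Inverse Reinforcement Learning. arXiv:2411.15951.

Skalse, J.; and Abate, A. 2025. Partial Identifiability in Inverse Reinforcement Learning for Agents with Non-Exponential Discounting. *AAAI*. arXiv:2412.11155.

Skalse, J.; et al. 2022. Invariance in Policy Optimisation and Partial Identifiability in Reward Learning. arXiv:2203.07475.

Skalse, J.; et al. 2024. STARC: A General Framework for Quantifying Differences Between Reward Functions. *ICLR*. arXiv:2309.15257.

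Whitney, H. 1933. Regular Families of Curves. *Annals of Mathematics* 34.

Ziebart, B. D. 2010. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.

## A Proofs

Let $B$ be the closed unit ball of $W\cong\mathbb R^N$. For a continuous $F:B\to\mathbb R^N$ and $y\notin F(\partial B)$, let $\deg(F,y)=\deg(F-y,0)$ be the Brouwer degree. We use the following facts (Deimling 1985, §§3–4).

- **(D1)** If $\deg(F,y)\neq0$, then $y\in F(B)$.
- **(D2)** The degree is constant along any homotopy $(F_\lambda,y_\lambda)$ with $y_\lambda\notin F_\lambda(\partial B)$. In particular, it is unchanged by small uniform perturbations of $F$ and $y$.
- **(D3)** If $F(-w)=-F(w)$ for all $w$, and $0\notin F(\partial B)$, then $\deg(F,0)$ is odd.

We also use two consequences. A continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ is a homeomorphism onto an open set (invariance of domain). A continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^m$, with $m<D$, identifies a pair of antipodal points (Borsuk–Ulam).

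### A.1 Fundamental Lemmas

**Proof of Lemma 2.1.** Fix $v\in K$. For $\lambda\in[0,1]$ and $w\in B$, let

$$F_\lambda(w)=f(\lambda v+w)-f(-w).$$

If $w\ne0$, then $\lambda v+w$ and $-w$ are opposite, so $F_\lambda(w)\ne0$. The map $F_0$ is odd. By (D3), (D2) and (D1), $F_1$ has a zero. This zero must be $w=0$, so $f(v)=f(0)$. ∎

**Lemma A.1.** *Let $f$ be continuous and $\mathrm{OPT}^M$-admissible. Let $v\in K$, and let $L:W\to\mathcal R$ be linear with $pLw=rw$ for some $r>0$. Then $w\mapsto f(v+Lw)$ has well-defined, odd degree at $f(0)$.*

*Proof.* Let $F_\lambda(w)=f(v+Lw)-f(v-\lambda Lw)$. For $w\in\partial B$ the first argument is non-trivial. The second is trivial if $\lambda=0$, and opposite to the first if $\lambda>0$. Hence $F_\lambda\ne0$ on $\partial B$. The map $F_1$ is odd, and $F_0(w)=f(v+Lw)-f(0)$ by Lemma 2.1. Apply (D3) and (D2). ∎

For a non-trivial $Z$, define a linear map $L_Z:W\to\mathcal R$ by

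$$L_Zw=\|pZ\|\,w+\langle w,\theta(Z)\rangle\,(Z-pZ).$$

It depends continuously on $Z$, and satisfies $pL_Zw=\|pZ\|w$ and $L_Z\theta(Z)=Z$. For $w\in B$, the reward $L_Zw$ is trivial or equivalent to $Z$ only when $w=c\,\theta(Z)$ with $c\in[0,1]$, and then $L_Zw=cZ$. So if $f$ is $\mathrm{ORD}^M$-admissible,

$$Y(Z)\cap f(L_ZB)=\Gamma(Z),\qquad Y(Z)\cap f(L_Z\partial B)=\{f(Z)\}.\tag{1}$$

The next lemma contains Lemma 2.2.

**Lemma A.2.** *Let $f$ be continuous and $\mathrm{ORD}^M$-admissible, and let $Z$ be non-trivial. If a path in $Y(Z)$ from $f(0)$ to $y$ avoids $f(Z)$, then $\deg(f\circ L_Z,y)$ is odd and $y\in\Gamma(Z)$.*

*Proof.* By (1), the path avoids $f(L_Z\partial B)$. The degree is odd at $f(0)$ by Lemma A.1, and hence at $y$ by (D2). Now (D1) and (1) give $y\in\Gamma(Z)$. ∎

**Proof of Lemma 2.3.** *Part 1.* Choose $s_0,a_0$ with $\tau(s_0,a_0)\ne\tau'(s_0,a_0)$. Distinct probability vectors are linearly independent, so some $h:\mathcal S\to\mathbb R$ has mean $1$ under the first and mean $0$ under the second. Let $v(s_0,a_0,s')=h(s')$, and let $v=0$ elsewhere. This is an $S'$-redistribution of $0$ with $\tau'$. In $M$, the uniform policy has positive value, while a policy that never takes $a_0$ has value $0$. So $v\notin K_M$.

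*Part 2.* Choose $s_0,a_1,a_2$ and $V:\mathcal S\to\mathbb R$ such that $V$ has different means under $\tau(s_0,a_1)$ and $\tau(s_0,a_2)$. Put

$$\Phi(s)=V(s)-\gamma\,\mathbb E_{\tau(s,a_1)}[V],\qquad v(s,a,s')=\Phi(s)-\gamma'\Phi(s').$$

We have $\gamma v-\gamma'(\Phi(s)-\gamma\Phi(s'))=(\gamma-\gamma')\Phi(s)$. So if $v\in K_M$, then the reward $\Phi(s)$ lies in $K_M$. That is, there is a $\Psi$ with $\Phi(s)=\Psi(s)-\gamma\mathbb E_{\tau(s,a)}[\Psi]$ for all $s,a$. Taking $a=a_1$ gives $\Psi=V$, since $\gamma<1$. Comparing $a_1$ and $a_2$ at $s_0$ then contradicts the choice of $V$. ∎

The following fact is known in substance (Skalse et al. 2022).

**Lemma A.3.** *We have $b=b\circ p$, and $b|_W:W\to\Pi^+$ is a homeomorphism.*

*Proof.* The function $Q^\star$ is continuous in $R$. Adding an element of $K$ to $R$ changes $Q^\star(s,a)$ by a function of $s$ alone, so $b=b\circ p$. For $\pi\in\Pi^+$, let

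$$R_\pi(s,a,s')=\log\pi(a\mid s)-\max_{a'}\log\pi(a'\mid s).$$

This reward has $V^\star=0$, so $b(R_\pi)=\pi$. Conversely $R_{b(R)}=A^\star$, and $R-A^\star\in K$ by the Bellman equation. Hence $\pi\mapsto pR_\pi$ is a continuous inverse of $b|_W$. ∎

It follows that $b$ is $\mathrm{ORD}^M$-admissible and decisive. The same holds for the MCE model with weight $\alpha$, because the soft Bellman equation (Ziebart 2010) gives $pR=\alpha\,p(\log\pi)$ for its policy $\pi$.

### A.2 The Classification

**Proof of Theorem 3.1.** Suppose $f=H\circ b_\psi$ with $H$ injective. By Lemma A.3, $f(R_1)=f(R_2)$ implies $\psi(R_1)pR_1=\psi(R_2)pR_2$. Hence $f$ is $\mathrm{ORD}^M$-admissible.

For the rest of the proof, let $f$ be continuous and $\mathrm{ORD}^M$-admissible, and put $\pi_0=f(0)$. By Lemma 2.1 and admissibility, $f^{-1}(\pi_0)=K$.

Statement 1 is then clear for trivial rewards. For non-trivial $R_1\equiv R_2$, apply Lemma A.2 with $Z=R_1$ to the path $c\mapsto f(cR_2)$. This gives $f(R_1)\in\Gamma(R_2)$ or $f(R_2)\in\Gamma(R_1)$. The relevant $c$ is positive, since neither policy is $\pi_0$.

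*Step 1: each $Y(Z)$ is totally ordered.* For $y,z\in Y(Z)$, write $y<z$ if there is an $R\in C(Z)$ with $f(R)=y$ and $z\notin\Gamma(R)$. We call $R$ a *witness*. Note that $y<z$ implies $y\neq z$, and that $\pi_0<z$ for every $z\ne\pi_0$.

Let $y\ne z$, and choose $R\in C(Z)$ with $f(R)=y$. If $c\in[0,1]$ is least such that $f(cR)\in\{y,z\}$, then $cR$ witnesses $y<z$ or $z<y$.

Suppose that $R$ witnesses $y<z$ and $R'$ witnesses $z<y$. Since $\pi_0\in\Gamma(R)$, we have $z\ne\pi_0$, so $R'$ is non-trivial. The path $c\mapsto f(cR)$ avoids $f(R')$, so Lemma A.2 gives $y\in\Gamma(R')$. This is a contradiction. Hence exactly one of $y<z$ and $z<y$ holds. It follows that

$$y\le f(R)\ \Longrightarrow\ y\in\Gamma(R)\qquad\text{for all }R\in C(Z),\tag{2}$$

because otherwise $R$ would witness $f(R)<y$.

Finally, suppose $x<y$, and let $R$ witness $y<z$. By (2), $x=f(cR)$ for some $c\in[0,1]$. Since $\Gamma(cR)\subseteq\Gamma(R)$, the reward $cR$ witnesses $x<z$. So the order is transitive.

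*Step 2: initial segments are compact, and the order is dense.* Let $I(z)=\{y\in Y(Z):y\le z\}$. This depends only on $z$, since any $z\neq\pi_0$ determines $C(Z)$, and $I(\pi_0)=\{\pi_0\}$.

For $z\ne\pi_0$, choose $R$ with $f(R)=z$. Replacing $R$ by its least non-negative multiple with this property, we may assume that $f(cR)\neq z$ for $0\le c<1$. Then $cR$ witnesses $f(cR)<z$ for each such $c$. With (2), this gives $I(z)=\Gamma(R)$, which is compact.

If $y<z$, then $z$ lies outside the compact set $I(y)$. Hence $y<f(cR)<z$ for $c<1$ close to $1$.

*Step 3: strict inequalities are stable.* Let $R_n\to R$ and $R_n'\to R'$, where $R\equiv R'$ are non-trivial and $R_n\equiv R'_n$ for all large $n$. We claim that

$$f(R')<f(R)\ \Longrightarrow\ f(R_n')<f(R_n)\ \text{ for all large }n.\tag{3}$$

By Step 2, choose $x$ with $f(R')<x<f(R)$. Let $Z$ witness $x<f(R)$. It is non-trivial, since $x\neq\pi_0$. Put

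$$Z_n=Z+\|pZ\|\,(\theta(R_n)-\theta(R)),$$

so that $Z_n\to Z$, and $Z_n\equiv R_n$ for large $n$. Since $f(R)\notin\Gamma(Z)$, continuity and the compactness of $[0,1]$ give $f(R_n)\notin\Gamma(Z_n)$ for large $n$.

A witness of $f(R')<x$ provides a path in $Y(Z)$ from $\pi_0$ to $f(R')$ that avoids $f(Z)$. By Lemma A.2, $\deg(f\circ L_Z,f(R'))$ is odd. By (D2), so is $\deg(f\circ L_{Z_n},f(R'_n))$ for large $n$. Then (D1) and (1) give $f(R_n')=f(c_nZ_n)$ for some $c_n\in[0,1]$. The reward $c_nZ_n$ witnesses $f(R_n')<f(R_n)$, which proves (3).

*Step 4: construction of the temperature.* Write $I_R=I(f(R))$, and define

$$u(R)=\int_\Pi\big(\|x-\pi_0\|-\mathrm{dist}(x,I_R)\big)\,dx,$$

using Lebesgue measure on $\mathbb R^N$. Then $u=0$ on $K$. If $f(R')<f(R)$, then $I_{R'}\subsetneq I_R$, and both sets are compact. The integrand for $R$ is therefore at least that for $R'$, and is strictly larger near $f(R)$. Every neighbourhood of a point of $\Pi$ meets $\Pi$ in positive measure, so $u(R')<u(R)$. In particular, $u>0$ outside $K$.

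We next show that $u$ is continuous. Let $R_n\to R$. By dominated convergence, it suffices to show that $\mathrm{dist}(x,I_{R_n})\to\mathrm{dist}(x,I_R)$ for each $x$.

If $R\in K$, then $I_{R_n}\subseteq\Gamma(R_n)$ by (2), and these sets shrink to $\{\pi_0\}$. If $R\notin K$, the convergence follows from two observations.

- *Every $y\in I_R$ is a limit of points of $I_{R_n}$.* This is clear if $y=\pi_0$ or $y=f(R)$. Otherwise $y=f(cR)<f(R)$ with $c>0$, and (3) gives $f(cR_n)\in I_{R_n}$ for large $n$.
- *Every subsequential limit $y$ of points $y_n\in I_{R_n}$ lies in $I_R$.* By (2), write $y_n=f(c_nR_n)$ with $c_n\in[0,1]$, and pass to a subsequence with $c_n\to c$. Then $y=f(cR)$. If $f(R)<y$, then $c>0$, and (3) gives $f(R_n)<y_n$ for large $n$. This contradicts $y_n\in I_{R_n}$.

Now define $t:\mathcal R\to W$ by $t(R)=u(R)\theta(R)$. This map is continuous, including at $K$, where $u$ vanishes. Admissibility and the strict monotonicity of $u$ give

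$$t(R)=t(R')\iff f(R)=f(R').$$

Hence $f=h\circ t$ for an injection $h$ defined on $U=\mathrm{Im}(t)$.

Put $\psi(R)=u(R)/\|pR\|$ outside $K$, and $\psi=1$ on $K$. By Lemma A.3, $b_\psi=b\circ t$, which is continuous. Moreover $f=H\circ b_\psi$, where $H=h\circ(b|_W)^{-1}$ is injective.

*Step 5: responsive models.* For a non-trivial $Z$, let

$$O_Z=\{re:\ e\in\partial B,\ 0\le r<u(L_Ze)\}.$$

This set is open in $W$, because $e\mapsto u(L_Ze)$ is continuous and positive. We have $t(cL_Ze)=u(cL_Ze)\,e$ for $c\ge0$, so the intermediate value theorem gives $O_Z\subseteq t(L_ZB)$.

Suppose $f$ is responsive. For a non-trivial $R$, choose $Z=cR$ with $f(Z)\notin\Gamma(R)$. Then $f(R)<f(Z)$, so $t(R)\in O_Z$. The sets $O_Z$ therefore cover $U$, and so $U$ is open and star-shaped about $0$.

The restriction of $t$ to the compact set $L_ZB$ is a quotient map onto its image. Since $h\circ t$ is continuous, $h$ is continuous on $O_Z$, and hence on $U$. By invariance of domain, $h$ is a homeomorphism onto $\mathrm{Im}(f)$.

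It remains to stretch $U$ radially onto $W$. Let $\delta(w)=\min\{1,\mathrm{dist}(w,W\setminus U)\}$, with $\delta=1$ if $U=W$, and define

$$\rho(w)=w\int_0^1\frac{dc}{\delta(cw)}\qquad(w\in U).$$

This map is continuous and preserves directions. For a unit vector $e$, the norm $\|\rho(re)\|=\int_0^r dc/\delta(ce)$ is strictly increasing in $r$. If the ray leaves $U$ at a finite $r_e$, then $\delta(ce)\le r_e-c$, so the integral diverges as $r\to r_e$. Otherwise it diverges as $r\to\infty$, because $\delta\le1$.

Thus $\rho:U\to W$ is a continuous bijection, and hence a homeomorphism. Replacing $t$, $h$ and $u$ by $\rho\circ t$, $h\circ\rho^{-1}$ and $\|\rho\circ t\|$ in the definitions of $\psi$ and $H$ proves statement 2. ∎

### A.3 Misspecified Behavioural Models

**Proof of Theorem 3.2.** Since $f$ is admissible and $g\ne f$, robustness is equivalent to the following condition:

$$\text{for each }R\text{ there is an }R'\equiv R\text{ with }g(R)=f(R').\tag{4}$$

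This is Lemma 2.2 of Skalse and Abate (2023), and is immediate from the definitions.

*Part 1.* If (4) holds, then $\psi(R')pR'=\varphi(R)pR$ for some $\varphi(R)>0$. So $b_\varphi(R)=b_\psi(R')$ and $g(R)=H(b_\varphi(R))$. Conversely, if $g(R)=H(b_\varphi(R))$ and $b_\varphi(R)=b_\psi(R')$, then $g(R)=f(R')$, and $R'\equiv R$ by Lemma A.3.

*Part 2.* The stated condition clearly implies (4). Conversely, let $R'$ be as in (4). If $R$ is trivial, then $g(R)=f(R)$ by Lemma 2.1. Otherwise, $\Gamma(R')$ is a compact subset of $\Pi^+$, so there is a $c>0$ with $f(cR)\notin\Gamma(R')$. Lemma A.2 with $Z=cR$ gives $f(R')\in\Gamma(cR)$. Since $f(R')\ne f(0)$, we get $g(R)=f(c'R)$ for some $c'>0$.

*Part 3.* By (4) and Lemma 2.1, $g=f=f(0)$ on $K$, which settles the trivial rewards. If $R$ is non-trivial, then $c\mapsto g(cR)$ for $c\in[0,1]$ is a path in $Y(R)$ that starts at $f(0)$. By Lemma 2.2, either $g(cR)=f(R)$ or $g(R)=f(cR)$ for some $c\in[0,1]$. Neither $f(R)$ nor $g(R)$ equals $f(0)$, so $c>0$. ∎

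### A.4 Misspecified MDPs

Write $K_i$, $W_i$ and $p_i$ for the objects associated with $M_i$.

**Proof of Theorem 3.3.** Suppose $f_1$ is $\mathrm{OPT}^M$-robust to misspecification with $f_2$. Then $f_1$ is $\mathrm{OPT}^M$-admissible by definition. So is $f_2$: if $f_2(R)=f_2(R')$, then this policy equals some $f_1(R'')$, and both $R$ and $R'$ are $\mathrm{OPT}^M$-equivalent to $R''$.

In case 1, choose $i$ with $\tau_i\ne\tau$. In case 2, choose $i$ with $\gamma_i\neq\gamma$. Lemma 2.3 gives a $v\in K_i\setminus K_M$ that is obtained from $0$ by the corresponding transformation. Then $f_i(v)=f_i(0)$, by invariance or by Lemma 2.1. As $v$ is non-trivial in $M$, this contradicts $\mathrm{OPT}^M$-admissibility. ∎

**Lemma A.4.** *Let $M_1,M_2$ be distinguishable, and let $f_1,f_2$ be regular with $f_1(0)=f_2(0)$. For every $M$, there are $R\notin K_M$ and $\lambda>0$ with $f_1(-\lambda R)=f_2(R)$.*

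*Proof.* Choose $v\in K_2\setminus K_1$. If $K_M\ne K_2$, choose $v$ outside $K_M$ as well, which is possible because $K_2$ is not a union of two proper subspaces. Let $B$ be the unit ball of $W_2$. Choose $r>0$ so that $v+rB$ misses $K_1$, and also misses $K_M$ if $K_M\ne K_2$.

By Lemma A.1, $w\mapsto f_2(v+rw)-f_1(0)$ has odd degree at $0$. By (D2), for small $\lambda>0$ the same holds for

$$w\mapsto f_2(v+rw)-f_1(-\lambda(v+rw)).$$

So $f_1(-\lambda R)=f_2(R)$ for some $R\in v+rB$.

If $R\in K_M$, then we must have $K_M=K_2$. Lemma 2.1 then gives $f_1(-\lambda R)=f_2(0)=f_1(0)$, so $R\in K_1$ by admissibility. This contradicts the choice of $r$. ∎

**Proof of Theorem 3.4.** *Part 1.* Suppose that $f_1$ is $\epsilon$-robust to misspecification with $f_2$ in $M$. If $K_1\ne K_M$, take $v\in K_1\setminus K_M$. Lemma 2.1 gives $f_1(v)=f_1(-v)$, so $\epsilon\ge1$.

Now assume $K_1=K_M$, and choose $Z$ with $f_1(Z)=f_2(0)$. If $Z\in K_1$, then $f_1(0)=f_2(0)$, and Lemma A.4 gives $\epsilon\ge1$. Otherwise, take $v\in K_2\setminus K_1$. Lemma 2.1 gives $f_1(Z)=f_2(v)=f_2(-v)$. Both $\theta_M(Z)$ and $\theta_M(v)$ are unit vectors, so

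$$d_M(Z,v)^2+d_M(Z,-v)^2=1.$$

Hence $\epsilon\ge1/\sqrt2$.

*Part 2.* Choose $Z$ with $f_1(Z)=f_2(0)$. If $Z\in K_1$, then Lemma A.4 applies. So assume $Z\notin K_1$. In the rest of this part, $B$, $L$, $\Gamma$ and $\equiv$ refer to $f_1$ and $M_1$.

By responsiveness, there is a $c>1$ with $f_1(cZ)\notin\Gamma(Z)$. If $cZ\notin K_M$, put $Z'=cZ$. Otherwise $K_M\ne K_1$, and we obtain $Z'$ by adding a small element of $K_1\setminus K_M$ to $cZ$. In both cases

$$Z'\equiv Z,\qquad Z'\notin K_M,\qquad f_1(Z')\notin\Gamma(Z).$$

By Lemma A.2, $\deg(f_1\circ L_{Z'},f_2(0))$ is odd. By (D2) and (D1), for each small $\kappa>0$ the map $w\mapsto f_1(L_{Z'}w)-f_2(-\kappa L_{Z'}w)$ has a zero. That is, $f_1(R_\kappa)=f_2(-\kappa R_\kappa)$ for some $R_\kappa\in L_{Z'}B$.

Let $R_0$ be a limit point of $R_\kappa$ as $\kappa\to0$. Then $f_1(R_0)=f_2(0)=f_1(Z)$, so $R_0\equiv Z'$. Since $R_0\in L_{Z'}B$, it is a positive multiple of $Z'$, and so lies outside the closed set $K_M$. Hence $R_\kappa\notin K_M$ for some $\kappa>0$. Take $R^\star=-\kappa R_\kappa$ and $\lambda=1/\kappa$.

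*Optimality.* Let $\tau_1=\tau_2$ be non-trivial, so that $N\ge2$. Taking expectations over $s'$ maps $K_1$ and $K_2$ onto two $|\mathcal S|$-dimensional subspaces of $\mathbb R^{\mathcal S\times\mathcal A}$, both of which contain the constants. Their sum has dimension at most $2|\mathcal S|-1<|\mathcal S||\mathcal A|$. Hence there is a unit vector $e\in W_1\cap W_2$.

Choose orthonormal bases of $W_1$ and $W_2$ that both begin with $e$. Let $x(R)$ and $z(R)$ in $\mathbb R^N$ be the coordinates of $p_1R$ and $p_2R$. Both have first coordinate $\langle e,R\rangle$. Write $e_1=(1,0,\dots,0)$.

Fix $\ell>1$, let $Q=(-\ell,\ell]\times[-1,1]^{N-1}$, and define

$$q(x)=\frac{x}{\max\{1+\max(0,-x_1)/\ell,\ x_1/\ell,\ |x_2|,\dots,|x_N|\}}.$$

This is a continuous map of $\mathbb R^N$ into $Q$ that preserves directions. It is onto $Q$: for $y\in Q$ we have $q(y)=y$ if $y_1\ge0$, and $q(y/(1+y_1/\ell))=y$ if $y_1<0$.

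Let $\omega:\mathbb R\times[-1,1]^{N-1}\to\Pi^+$ be continuous, with $\omega(y)=\omega(y')$ if and only if $y-y'\in2\ell\mathbb Z\,e_1$. To obtain such a map, wrap the first two coordinates around an annulus, and scale the result to fit inside $\Pi^+$. Define

$$f_1(R)=\omega(q(x(R))),\qquad f_2(R)=\omega(\ell e_1-\zeta(R)),\qquad\zeta(R)=\frac{z(R)}{1+\|z(R)\|}.$$

The map $\omega$ is injective on $Q$, and on the open unit ball about $\ell e_1$. So each $f_i$ is continuous and $\mathrm{ORD}^{M_i}$-admissible. Moreover, $\mathrm{Im}(f_2)\subseteq\mathrm{Im}(\omega)=\mathrm{Im}(f_1)$ and $f_1(0)\neq f_2(0)$.

Suppose $f_1(R_1)=f_2(R_2)$. Let $\sigma=1$ if $\langle e,R_2\rangle\ge0$, and $\sigma=-1$ otherwise. The point $\sigma\ell e_1-\zeta(R_2)$ lies in $Q$ and has image $f_2(R_2)$ under $\omega$, so it equals $q(x(R_1))$. Since $\|\zeta(R_2)\|<1$, we get

$$\|\theta_{M_1}(R_1)-\sigma e\|\le2/\ell.$$

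Also $\langle\sigma e,\theta_{M_1}(R_2)\rangle\ge0$, so $\|\sigma e-\theta_{M_1}(R_2)\|\le\sqrt2$. Therefore

$$d_{M_1}(R_1,R_2)\le\frac1{\sqrt2}+\frac1\ell,$$

which is at most $\epsilon$ for large $\ell$. ∎

### A.5 Restrictions and Transfer

**Proof of Theorem 4.1.** Let $K_E=\hat{\mathcal R}\cap\bigcap_{M\in E}K_M$. If $m\ge D$, there is a linear map $\hat{\mathcal R}\to\mathbb R^m$ with kernel $K_E$. It is $\mathrm{ORD}^M$-admissible, and hence $\mathrm{OPT}^M$-admissible, for every $M\in E$.

If $m<D$, apply the Borsuk–Ulam theorem to $f$ on the unit sphere of a complement of $K_E$ in $\hat{\mathcal R}$. This gives an $R\in\hat{\mathcal R}\setminus K_E$ with $f(R)=f(-R)$. The rewards $R$ and $-R$ are opposite in some $M\in E$, so $f$ is not $\mathrm{OPT}^M$-admissible on $\hat{\mathcal R}$. ∎

**Proof of Corollary 4.2.** Take $v\in K_{M_2}\setminus K_M$. By Lemma 2.1, $g(v)=g(-v)$, so the output of the procedure has the same distribution for both rewards. For every policy, the normalised regrets under $v$ and $-v$ in $M$ sum to $1$. One of the two expectations is therefore at least $1/2$. ∎
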